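\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries Dependent data enable gradient descent to circumvent the curse of dimensionality in hierarchical composition models}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We consider regression functions which are composed, along an unknown tree, of functions of at most $d^*$ variables. The design is an exponentially $\beta$-mixing Markov chain whose components are updated asynchronously, e.g., a Gibbs sampler. A deep network of polynomial size is trained layer by layer with polynomially many gradient descent steps. Up to a logarithmic factor it achieves the rate $n^{-1/(d^*+2)}$ for every such composition of Lipschitz functions, although the design density is unknown and need be neither smooth nor a product. For known transition densities and $(p,C)$-smooth functions a second network achieves the rate $n^{-2p/(4p+d^*+2)}$. We also prove lower bounds for all estimates which are polynomials of low degree in the responses. They match the second exponent on the larger class for which it is established, and they rule out any dimension-free rate if the data are independent or if variables may enter the composition repeatedly.

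\vspace*{0.2cm}
\noindent\textit{AMS classification:} Primary 62G08; secondary 62M05, 68Q17.

\vspace*{0.2cm}
\noindent\textit{Key words and phrases:} Deep neural networks, dependent data, Gibbs sampler, gradient descent, hierarchical composition model, low-degree polynomials, rate of convergence.

\section{Introduction}

A common explanation for the success of deep learning in high dimensions is that deep networks exploit compositional structure. Nonparametric regression is the setting in which this has been made precise. One observes $(X_1,Y_1),\dots,(X_n,Y_n)$, each distributed as a $[0,1]^d\times\R$-valued pair $(X,Y)$, and judges an estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ by its $L_2$ error
\[
\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]
Let $p=q+s\ge1$ with $q\in\N_0$ and $0<s\le1$. We call a function $(p,C)$-smooth if its partial derivatives up to order $q$ are bounded by $C$ and those of order $q$ are H\"older continuous with exponent $s$ and constant $C$. For such functions the minimax rate is $n^{-2p/(2p+d)}$ (Stone (1982)).

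If $m$ is a composition of $(p,C)$-smooth functions of at most $d^*$ variables, least squares estimates over deep networks achieve $n^{-2p/(2p+d^*)}$ up to a logarithmic factor (cf., Kohler and Krzy\.zak (2017), Bauer and Kohler (2019), Schmidt-Hieber (2020) and Kohler and Langer (2021)). We study those hierarchical composition models in which each variable enters once.

\begin{definition}
\textbf{a)} Let $d\ge2$. A \emph{tree} $\T$ is a family of nonempty subsets of $\{1,\dots,d\}$, called nodes, any two of which are nested or disjoint, and which contains the root $\{1,\dots,d\}$ and the leaves $\{1\},\dots,\{d\}$. Nodes other than leaves are \emph{inner nodes}. The \emph{children} of an inner node are the maximal nodes properly contained in it. The \emph{order} $d^*$ of $\T$ is the largest number of children of a node.

\noindent\textbf{b)} $\HH(p,C,\T)$ is the set of all functions $h_{\{1,\dots,d\}}$ obtained from
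\[
h_{\{j\}}(x)=x^{(j)},\qquad h_A(x)=g_A\big(h_{A_1}(x),\dots,h_{A_K}(x)\big),
\]
where $A_1,\dots,A_K$ are the children of $A$ and $g_A:[-1,1]^K\to[-1,1]$ is $(p,C)$-smooth.
\end{definition}

Examples are the binary tree functions of Mhaskar and Poggio (2016) and additive models with an unknown link function.

No efficient way to compute the above least squares estimates is known. Kohler (2026) showed that a network of polynomial size, trained by polynomially many gradient descent steps, nearly achieves Stone's rate. Kohler, Krzy\.zak and Molinero R\"omer (2026) extended this to exponentially $\beta$-mixing data and to designs on manifolds. Both articles leave open whether gradient descent achieves a dimension reduction in hierarchical composition models at polynomial cost, and the second stresses that this is unknown even for independent data.

We show that independent data are not the easy case of this question. Dependence, which is usually treated as an obstacle, is what makes a positive answer possible. The dependence we use is that from one observation to the next some covariates change while the others keep their values.

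\begin{definition}\label{de2}
Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product of probability measures on $[0,1]$ without atoms, and set $\mu_S=\bigotimes_{j\in S}\mu_j$. A stationary Markov chain $(X_t)_t$ on $[0,1]^d$ is \emph{asynchronous} with constant $\Lambda$ if
\[
\PROB\{X_{t+1}\in E\,|\,X_t=x\}=\sum_{S\subseteq\{1,\dots,d\}}\int 1_E(u,x_{S^c})\cdot p_S(x,u)\,\mu_S(du),
\]
where all functions $p_S$ and the $\mu$-density of $X_1$ take values in $[1/\Lambda,\Lambda]$. The term for $S=\emptyset$ is $1_E(x)\cdot p_\emptyset(x)$.
\end{definition}

For any measurable density on $[0,1]^d$ which is bounded away from zero and infinity, the Gibbs sampler which resamples a uniformly chosen subset of the components is asynchronous. So is the continuous-time Glauber dynamics observed at integer times. The simplest example is the \emph{sample-and-hold chain} with parameter $\lambda\in(0,1)$: at each step each component is, independently and with probability $\lambda$, replaced by a new uniformly distributed value. The limiting case $\lambda=1$ gives independent data.

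Our assumptions are the following.
\begin{itemize}
\item[(A1)] $\EXP\{\exp(c_1Y^2)\}\le c_2$ for some $c_1,c_2>0$.
\item[(A2)] $(X_t)_t$ is asynchronous with constant $\Lambda$ and stationary distribution $\PROB_X$.
\item[(A3)] Given $(X_t)_t$, the $Y_t$ are independent, and $Y_t$ has the conditional distribution of $Y$ given $X=X_t$.
\end{itemize}
The transition kernel dominates $\mu/\Lambda$. Hence these data are identically distributed and exponentially $\beta$-mixing, with $\beta_s\le(1-1/\Lambda)^s$.

We prove three results. Logarithmic factors are omitted in this summary.
\begin{itemize}
\item A deep network learned by gradient descent achieves the rate $n^{-1/(d^*+2)}$ on $\HH(1,C,\T)$. It needs no knowledge of $\T$, $d^*$, $C$ or the chain, and no non-degeneracy of the functions $g_A$.
\item If the transition densities are known, a second network achieves $n^{-2p/(4p+d^*+2)}$ on a class which contains $\HH(p,C,\T)$.
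\item For large $d$, estimates of low degree cannot improve the latter exponent on that class. They have no dimension-free rate at all if either the dependence or the tree structure is dropped.
\end{itemize}

The idea is as follows. A single observation may say almost nothing about an inner function $h_A$, because its effect can average out over the variables outside $A$. Two observations which agree outside $A$ differ, apart from noise, only through $h_A$. Comparing them gives a loss function for the layer at $A$ which can be minimized before anything is known about the layers above it.

\subsection{Discussion of related results}

Ma and Safikhani (2022) obtained a dimension reduction from mixing data for least squares estimates, without addressing their computation. Recent results on efficient learning of hierarchical functions, such as Tabanelli et al.\ (2026) and Ren, Wang and Lee (2026), concern special families of target functions. We are not aware of a published polynomial-time estimate with a dimension-free rate on the whole class $\HH(p,C,\T)$.

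That dependence can remove computational barriers is known for Boolean functions and for graphical models, see Bshouty et al.\ (2005) and Gaitonde, Moitra and Mossel (2025). Closest in spirit is Cornacchia, Mikulincer and Mossel (2026), where a two-layer network with a temporal-difference loss learns juntas from a random walk on the hypercube. There the task is to find a few relevant coordinates. Here all coordinates may be relevant, and the hidden features are unknown nonparametric functions on several levels.

Pairs of points which share some coordinates go back to sensitivity analysis (Sobol' (1993)). Luo et al.\ (2026) sample such pairs deliberately, in order to bypass the computational barrier for completing tensors of fixed rank (Barak and Moitra (2016)). Our second network applies their statistic within the hierarchical singular value decomposition of Grasedyck (2010). It is a tree tensor network, or sum-product network (Cohen, Sharir and Shashua (2016)). Bachmayr, Nouy and Schneider (2021) showed that such networks approximate tree-structured compositions, and Haberstich, Nouy and Perrin (2021) learn them from actively chosen function values. These linear methods rely on a product measure. Our first network avoids this by using only nonnegative quantities, which an unknown density distorts by at most a constant factor. Its pruning step is related to the convex exemplar clustering of Lashkari and Golland (2007).

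The lower bounds start from the cumulant inequality of Schramm and Wein (2022). The new part is the evaluation of this inequality along a Markov chain.

\subsection{Notation}

For a node $A$ we write $x=(u,z)$ with $u=x_A$ and $z=x_{A^c}$. For functions, $\|\cdot\|$ is the $L_2$ norm with respect to $\mu$ or the relevant factor of $\mu$. For vectors it is the Euclidean norm and for matrices the spectral norm. We set $T_\kappa y=\max\{-\kappa,\min\{\kappa,y\}\}$. The letter $c$ denotes positive constants which depend only on $d,p,C,\Lambda,c_1,c_2$ and may change from line to line. Throughout, $n$ is sufficiently large.

\subsection{Outline}

The two estimates are defined in Section 2. Section 3 states the upper and lower bounds, and Section 4 contains the proofs.

\section{Definition of the estimates}

Set $\kappa_n=\log n$ and $N=\lfloor n/(\log n)^3\rfloor$, and replace each $Y_t$ by $T_{\kappa_n}Y_t$. Cut out of the sample windows of five consecutive observations, starting every $\lceil(\log n)^2\rceil+4$ time steps, and divide them into $d$ batches of equal size.

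Denote the observations of a window by $(X_{[0]},Y_{[0]}),\dots,(X_{[4]},Y_{[4]})$. The window is an \emph{$A$-switch} if all components change in its first step, exactly the components in $A$ change in its third step, and nothing changes in the other two steps. In this case we write
\[
X_{[1]}=X_{[2]}=(U,Z),\qquad X_{[3]}=X_{[4]}=(U',Z).
\]

For every tree $\T$, of order $d^*$ say, we train a network $m_{n,\T}$ from the leaves to the root. Each of the at most $d-1$ inner nodes uses its own batch, and the last batch is reserved. A node $A$ other than the root computes a vector $\varphi_A(x_A)$. The input of an inner node $A$ is the vector
\[
\psi_A=\bigotimes_{A'\text{ child of }A}\varphi_{A'}
\]
of all products of outputs of its children, and $D=D_A$ is its dimension. The root computes $m_{n,\T}=T_{\kappa_n}(w^T\psi_{\{1,\dots,d\}})$ for a weight vector $w$.

The final estimate $m_n$ is the $m_{n,\T}$ with the smallest empirical $L_2$ risk on the observations $(X_{[0]},Y_{[0]})$ of $N$ windows of the last batch. If some batch contains too few of the windows required below, we set $m_n=0$.

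\head{First estimate (unknown dynamics).} Set
\[
r=\lceil N^{1/(2d^*+4)}\rceil,\quad M=r\cdot\lceil(\log n)^3\rceil,\quad B=4\kappa_n^2,\quad b=B\cdot\log n.
\]
A leaf computes the indicator functions of $r$ intervals of equal length which partition $[0,1]$. All $\varphi_A$ and $\psi_A$ will take standard unit vectors as values. We say that $u$ lies in \emph{cell} $i$ if $\psi_A(u)$ is the $i$-th unit vector.

An inner node $A$ other than the root starts with $D$ linear units, where unit $j$ has the value $w_{i,j}$ on cell $i$. Take the first $N$ $A$-switches of its batch. For the $t$-th of them let $i_t$ and $j_t$ be the cells of $U$ and $U'$, and set
\[
V_t=(Y_{[1]}-Y_{[3]})\cdot(Y_{[2]}-Y_{[4]}).
\]
Let $N_{i,j}$ be the number of $t$ with $(i_t,j_t)=(i,j)$, and let $\hat\pi_i=\sum_jN_{i,j}/N$.

\begin{itemize}
\item[(i)] \emph{Weights.} Starting from $w_{i,j}=B$, perform $n^2$ gradient descent steps of size $1/2$ on
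\[
F(w)=\frac1N\sum_{t=1}^N\Big|V_t+\frac{b}{\sqrt{N_{i_t,j_t}}}-w_{i_t,j_t}\Big|^2,
\]
and clip the resulting weights to $[0,B]$.
\item[(ii)] \emph{Retention probabilities.} Starting from the uniform distribution, perform $n^2$ projected gradient descent steps of size $1/n$ on
\[
\Phi(\theta)=\sum_{i=1}^D\hat\pi_i\int_0^B\Big(\sum_{j=1}^D\theta_j\cdot1_{\{w_{i,j}>s\}}\Big)^Mds
\]
over the probability vectors $\theta\in\R^D$.
\item[(iii)] \emph{Pruning.} Draw units $J_1,\dots,J_M$ independently from the final $\theta$. On cell $i$ let $\varphi_A$ be the $l$-th unit vector of $\R^M$, where $l$ is the first index which minimizes $w_{i,J_l}$.
\end{itemize}
Note that $\Phi(\theta)$ is the expectation of $\sum_i\hat\pi_i\min_lw_{i,J_l}$ over this random pruning.

At the root we start from $w=0$ and perform $n^2$ gradient descent steps of size $1/2$ on the empirical $L_2$ risk of $w^T\psi_{\{1,\dots,d\}}$, computed from $(X_{[0]},Y_{[0]})$ in $N$ windows.

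\head{Second estimate (known dynamics).} Here $\mu$ is the Lebesgue measure, and $p$, $\Lambda$ and the $p_S$ are known. Set $r=\lceil N^{1/(4p+d^*+2)}\rceil$. A leaf computes an orthonormal basis of the piecewise polynomials of degree at most $q$ on $r$ intervals of equal length. An $A$-switch is \emph{accepted}, independently, with probability
\[
\Lambda^{-4}\big/\big(p_{\{1,\dots,d\}}(X_{[0]},X_{[1]})\cdot p_\emptyset(X_{[1]})\cdot p_A(X_{[2]},U')\cdot p_\emptyset(X_{[3]})\big).
\]

An inner node $A$ other than the root computes $\varphi_A=W\psi_A$, where $W\in\R^{r\times D}$ has orthonormal rows. Let $\hat H$ be the symmetric part of the average of the matrices
\begin{equation}\label{eqS}
Y_{[1]}Y_{[3]}\cdot\psi_A(U)\psi_A(U')^T\cdot1_{\{\|\psi_A(U)\|\cdot\|\psi_A(U')\|\le\sqrt{ND}\}}
\end{equation}
over the first $N$ accepted $A$-switches. The loss is $F(W)=-\tr(W\hat HW^T)$. With $\operatorname{orth}(W)=(WW^T)^{-1/2}W$, a matrix $\Gamma$ of independent standard normal entries and $\eta=n^{-4}$, set
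\[
W_0=\operatorname{orth}(\Gamma),\qquad W_{s+1}=\operatorname{orth}\Big(W_s-\frac\eta2\cdot\nabla F(W_s)\Big).
\]
We choose $W$ as the iterate with the smallest loss among $W_0,\dots,W_{n^6-1}$.

At the root, $w$ is the average of $Y_{[1]}\psi_{\{1,\dots,d\}}(X_{[1]})$ over the first $N$ accepted $\{1\}$-switches. This is one gradient descent step of size $1/2$ from zero on the empirical $L_2$ risk.

\medskip
In both estimates each node has at most $n$ trainable weights, and the number of trees depends only on $d$. So the number of arithmetic operations is bounded by a polynomial in $n$ whose degree does not depend on $d$.

\section{Main results}

\begin{theorem}\label{th1}
Assume (A1)--(A3) and let $m_n$ be the first estimate. Then for every $C\ge1$ and every tree $\T$ of order $d^*$
\[
\EXP\int|m_n-m|^2\,d\PROB_X\le c\inf_{g\in\HH(1,C,\T)}\int|g-m|^2\,d\PROB_X+c\cdot(\log n)^{3d^*+4}\cdot n^{-\frac1{d^*+2}}.
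\]
\end{theorem}

The second result holds for a larger class of functions.

\begin{definition}
$\LL(p,C,\T)$ is the set of all measurable $g:[0,1]^d\to[-1,1]$ which, for every $r\in\N$, are within distance $C\cdot r^{-p}$ in $L_2([0,1]^d)$ of each of the following sets:
\begin{itemize}
\item for each $j$, the functions which, for fixed values of the other variables, are piecewise polynomials of degree at most $q$ in $x^{(j)}$ on $r$ intervals of equal length;
\item for each inner node $A$ other than the root, the sums of $r$ products $f(x_A)\cdot\tilde f(x_{A^c})$.
\end{itemize}
\end{definition}

By Lemma \ref{le3} below, $\HH(p,C,\T)\subseteq\LL(p,c,\T)$.

\begin{theorem}\label{th2}
Assume (A1)--(A3), where $\mu$ is the Lebesgue measure, and let $m_n$ be the second estimate. Then for every $C\ge1$ and every tree $\T$ of order $d^*$
\[
\EXP\int|m_n-m|^2\,d\PROB_X\le c\inf_{g\in\LL(p,C,\T)}\int|g-m|^2\,d\PROB_X+c\cdot(\log n)^5\cdot n^{-\frac{2p}{4p+d^*+2}}.
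\]
\end{theorem}

For the lower bounds let $(X_t)_t$ be the sample-and-hold chain with $\lambda\in(0,1]$, and let $Y_t=m(X_t)+\varepsilon_t$ with independent standard normal errors. An estimate has \emph{degree at most $L$} if $m_n(x)$ is a polynomial of degree at most $L$ in $Y_1,\dots,Y_n$ whose coefficients are arbitrary measurable functions of $x,X_1,\dots,X_n$. We call $\gamma$ a \emph{barrier} for a class $\F$ if for every $\epsilon>0$ there is a $\delta>0$ such that, for large $n$, all estimates of degree at most $n^\delta$ satisfy
\[
\sup_{m\in\F}\EXP\int|m_n-m|^2\,d\PROB_X\ge n^{-\gamma-\epsilon}.
\]

\begin{theorem}\label{th3}
Let $p\ge1$, $d^*\ge2$ and $\lambda\in(0,1]$.

\noindent\textbf{a)} If $d\ge4p+3d^*+2$, then $2p/(4p+d^*+2)$ is a barrier for $\LL(p,1,\T)$ for some tree $\T$ of order $d^*$.

\noindent\textbf{b)} If $d\ge3d^*+4$, then $2/(d^*+4)$ is a barrier for $\HH(1,1,\T)$ for some tree $\T$ of order $d^*$.

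\noindent\textbf{c)} If $\lambda=1$, then for every tree $4/(d+4)$ is a barrier for $\HH(1,1,\T)$, and $4p/(d+4p)$ is a barrier for $\LL(p,1,\T)$.

\noindent\textbf{d)} For some $l=l(d)$, the number $8/d$ is a barrier for the class of all compositions of at most $l$ functions $[-1,1]^2\to[-1,1]$ with Lipschitz constant $2$ in which the variables may be used repeatedly.
\end{theorem}

\head{Remark 1.} For $d>4d^*+4$ the rate of Theorem \ref{th1} is faster than anything an estimate of low degree achieves from $n$ independent observations with the same distribution. Part c), which shows this, is a regression form of the known barrier for noisy parities and tensor completion (cf., Barak and Moitra (2016)). Part a) matches Theorem \ref{th2}. Part d) explains the restriction to trees.

\head{Remark 2.} Theorem \ref{th3} is unconditional, and already degree one covers all linear estimates, including linearized networks. Bounds for growing degree are the customary evidence of computational hardness. They are not a proof for all polynomial-time algorithms, and our own estimates are not polynomials.

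\head{Remark 3.} Our networks use product units and are trained layer by layer. We make no claim about the end-to-end least squares training of logistic networks in Kohler, Krzy\.zak and Molinero R\"omer (2026). As there, $d$ is fixed and the constants depend on it. The minimax rate is not attained, and by part b) estimates of low degree cannot attain it on $\HH(1,1,\T)$ either. On this class a gap remains between the exponent $2/(d^*+6)$ of Theorem \ref{th2} and the barrier $2/(d^*+4)$.

\section{Proofs}

We treat optimization, approximation and generalization separately and then combine them. Throughout, $\bar m(x)=\EXP\{T_{\kappa_n}Y|X=x\}$ and $\Lambda_1=\Lambda^8$.

\subsection{Neural network optimization}

\begin{lemma}\label{le1}
Consider the first estimate.

\noindent\textbf{a)} Let $\bar V_{i,j}$ be the average of the $V_t$ with $(i_t,j_t)=(i,j)$. Before clipping, $w_{i,j}=B$ if $N_{i,j}=0$, and otherwise
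\[
\big|w_{i,j}-\bar V_{i,j}-b/\sqrt{N_{i,j}}\big|\le1/n.
\]
Each weight of the root is within $1/n$ of the average response in its cell, or is zero if the cell contains no observation.

\noindent\textbf{b)} The final $\theta$ satisfies $\Phi(\theta)\le\min\Phi+1/n$.
\end{lemma}

\noindent\textbf{Proof.} a) Each step multiplies $w_{i,j}-\bar V_{i,j}-b/\sqrt{N_{i,j}}$ by $1-N_{i,j}/N$, and $(1-1/N)^{n^2}\le e^{-n}$. The same argument applies at the root.

b) Extend $y\mapsto y^M$ from $[0,1]$ to $\R$ by its tangents at the endpoints. Then $\Phi$ is convex on $\R^D$, and its gradient has Lipschitz constant at most $BM^2D\le BM^{d^*+2}\le n$. For a convex function with $n$-Lipschitz gradient, $t$ projected gradient steps of size $1/n$ give an excess value of at most $n\|\theta_0-\theta^*\|^2/(2t)$, where $\theta_0$ is the starting point and $\theta^*$ a minimizer (Beck and Teboulle (2009), Theorem 3.1). Here $\|\theta_0-\theta^*\|^2\le2$ and $t=n^2$. \hfill$\Box$

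\medskip
The next lemma needs no gap between eigenvalues. We write $\lambda_1(H)\ge\lambda_2(H)\ge\dots$ for the eigenvalues of a symmetric matrix $H$.

\begin{lemma}\label{le2}
For the second estimate, with the expectation taken over $\Gamma$,
\[
\EXP\Big\{\sum_{j=1}^r\lambda_j(\hat H)-\tr(W\hat HW^T)\Big\}\le\frac2n.
\]
\end{lemma}

\noindent\textbf{Proof.} We have $r\le D\le N$ and $\|\hat H\|\le\kappa_n^2\sqrt{ND}\le n$. With $Q=I+\eta\hat H$ the iteration reads $W_{s+1}=(W_sQ^2W_s^T)^{-1/2}W_sQ$. Let the columns of $E\in\R^{D\times r}$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat H$, and set $\ell_s=\log\det(W_sE)^2\le0$. Then
\[
\ell_{s+1}-\ell_s=2\sum_{j=1}^r\log(1+\eta\lambda_j(\hat H))-\log\det(W_sQ^2W_s^T).
\]
Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ and $\log\det P\le\tr(P-I)$ for positive definite $P$, we get
\[
\ell_{s+1}-\ell_s\ge2\eta\Big(\sum_{j=1}^r\lambda_j(\hat H)-\tr(W_s\hat HW_s^T)\Big)-3\eta^2rn^2.
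\]
Summation over $s<n^6$ shows that for the best iterate the term in brackets is at most $3/(2n)-\ell_0/(2n^2)$.

Now $\ell_0=\log\det(\Gamma E)^2-\log\det(\Gamma\Gamma^T)$. The variable $\det(\Gamma E)^2$ is distributed as a product of independent $\chi^2$ variables with $1,\dots,r$ degrees of freedom, so its expected logarithm is at least $r\cdot\EXP\log\chi_1^2\ge-2r$. The inequalities of Hadamard and Jensen give $\EXP\log\det(\Gamma\Gamma^T)\le r\log D$. Hence $-\EXP\ell_0\le r(2+\log D)\le n$. \hfill$\Box$

\subsection{Neural network approximation}

Let $P_A$ and $\Pi_A$ be the orthogonal projections in $L_2(\mu)$ onto the functions of the form $\varphi_A(u)^Tf(z)$ and $\psi_A(u)^Tf(z)$, respectively, where $f$ is vector valued. Set
\[
e_A=\|\bar m-P_A\bar m\|^2\quad\text{and}\quad\tilde e_A=\|\bar m-\Pi_A\bar m\|^2.
\]

\begin{lemma}\label{le3}
\textbf{a)} For every inner node, $\tilde e_A\le\sum_{A'\text{ child of }A}e_{A'}$.

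\noindent\textbf{b)} If $g\in\HH(p,C,\T)$ and $A$ is not the root, then $g(u,z)=\tilde g_A(h_A(u),z)$, where $\tilde g_A(\cdot,z)$ is $(p,c)$-smooth on $[-1,1]$ for every $z$. Moreover $g\in\LL(p,c,\T)$.
\end{lemma}

\noindent\textbf{Proof.} Both facts are known, cf.\ Bachmayr, Nouy and Schneider (2021).

a) Since $\mu$ is a product measure, the $P_{A'}$ commute and their product is $\Pi_A$. For commuting orthogonal projections, $I-\prod P_{A'}\le\sum(I-P_{A'})$.

b) The function $\tilde g_A(\cdot,z)$ is a composition of fewer than $d$ univariate $(p,C)$-smooth functions, and $p\ge1$, so the chain rule gives the first claim. Its Taylor expansion on $\lfloor r/(q+1)\rfloor$ intervals yields a sum of at most $r$ products with uniform error $cr^{-p}$; for $r\le q$ take the zero function. For a leaf use the expansion on $r$ intervals. \hfill$\Box$

\medskip
Consider now the first estimate at an inner node $A$ other than the root, with $\psi_A$ fixed. Let $\pi_i$ be the $\mu_A$-measure of cell $i$. Let $U_i$ and $U_j'$ be independent, with distribution $\mu_A$ conditioned on cell $i$ and cell $j$, and set
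\[
f_i(z)=\EXP\,\bar m(U_i,z),\qquad\rho(i,j)=\EXP\|\bar m(U_i,\cdot)-\bar m(U_j',\cdot)\|^2\le B.
\]
For cells of measure zero we set $f_i=0$ and $\rho=B$. Sums over $i$ run over the cells with $\pi_i>0$. The next lemma shows that about $r$ of the roughly $r^{d^*}$ cells represent all others.

\begin{lemma}\label{le4}
Let $g\in\HH(1,C,\T)$. There is a map $i\mapsto j(i)$ with at most $c\cdot r\log n$ values such that $\pi_{j(i)}\ge\pi_i$ and
\[
\sum_i\pi_i\,\rho(i,j(i))\le c\cdot\big(\tilde e_A+\|\bar m-g\|^2+r^{-2}\big).
\]
\end{lemma}

\noindent\textbf{Proof.} Choose $u_i$ with $\|f_i-g(u_i,\cdot)\|^2\le\EXP\|f_i-g(U_i,\cdot)\|^2$, and set
\[
a_i=\EXP\|\bar m(U_i,\cdot)-g(u_i,\cdot)\|^2=\EXP\|\bar m(U_i,\cdot)-f_i\|^2+\|f_i-g(u_i,\cdot)\|^2.
\]
Since $\Pi_A\bar m=f_i$ on cell $i$,
\[
\sum_i\pi_ia_i\le\tilde e_A+\|\Pi_A\bar m-g\|^2\le3\tilde e_A+2\|\bar m-g\|^2.
\]
Divide $[-1,1]$ into $r$ intervals of equal length. Group the cells according to the interval which contains $h_A(u_i)$ and the value of $\lfloor\log_2(a_i+r^{-2})\rfloor$. As $0\le a_i\le B$, there are at most $c\cdot r\log n$ groups.

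In each group select a cell of maximal measure, and let $j(i)$ be the selected cell in the group of $i$. Then $a_{j(i)}\le2a_i+r^{-2}$, and $\|g(u_i,\cdot)-g(u_{j(i)},\cdot)\|\le c/r$ by Lemma \ref{le3} b). Hence
\[
\rho(i,j(i))\le3\,(a_i+a_{j(i)}+cr^{-2})\le9a_i+cr^{-2}.
\]
Multiplying by $\pi_i$ and summing gives the assertion. \hfill$\Box$

\subsection{Neural network generalization}

In the \emph{ideal model} every batch is an infinite sequence of windows, and all windows are independent copies of the first one. The dependence within each window is retained.

\begin{lemma}\label{le5}
\textbf{a)} In the ideal model the $A$-switches of a batch are i.i.d., and $(U,U',Z)$ has a density with values in $[1/\Lambda_1,\Lambda_1]$ with respect to $\mu_A\otimes\mu_A\otimes\mu_{A^c}$. The accepted $A$-switches are i.i.d.\ with density one.

\noindent\textbf{b)} For both estimates and every tree $\T$,
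\[
\EXP\int|m_n-m|^2\,d\PROB_X\le2\Lambda\cdot\EXP^*\|m_{n,\T}-\bar m\|^2+c\cdot\kappa_n^2/\sqrt N,
\]
where $\EXP^*$ refers to the ideal model. Also, $\|\bar m-g\|^2\le2\Lambda\int|m-g|^2d\PROB_X+c/n$ for every $g$.
\end{lemma}

\noindent\textbf{Proof.} a) The $\mu_j$ have no atoms, so the set $S$ in Definition \ref{de2} is almost surely the set of components which change. Restricted to the event of an $A$-switch, $(U,U',Z)$ therefore has the density
\[
\int p_{\{1,\dots,d\}}(x,(u,z))\,\PROB_X(dx)\cdot p_\emptyset(u,z)\cdot p_A((u,z),u')\cdot p_\emptyset(u',z)\in[\Lambda^{-4},\Lambda^4].
\]
Restricted to the event of an accepted $A$-switch it has the constant density $\Lambda^{-4}$. Normalization gives a). In particular, both events have probability at least $\Lambda^{-4}$.

b) By (A1), $\int|m-\bar m|^2d\PROB_X\le\EXP\{Y^21_{\{|Y|>\log n\}}\}\le c/n$, which gives the last claim.

From any starting point, the distribution of the chain after $s$ steps is within total variation distance $(1-1/\Lambda)^s$ of $\PROB_X$. So the joint distribution of the windows is within $n(1-1/\Lambda)^{(\log n)^2}\le1/n$ of that of independent windows. A batch contains at least $cn/(\log n)^2$ windows. By Hoeffding's inequality, independent windows supply all required switches with probability at least $1-c/n$. Since $|m_n-\bar m|\le2\kappa_n$, passing to the ideal model changes $\EXP\int|m_n-\bar m|^2d\PROB_X$ by at most $c\kappa_n^2/n$.

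In the ideal model, given the trained networks, each empirical risk on the last batch is unbiased with standard deviation at most $4\kappa_n^2/\sqrt N$. The number of trees is constant, so the selection of the tree adds at most $c\kappa_n^2/\sqrt N$ to the expected error of $m_{n,\T}$. Finally, $\PROB_X\le\Lambda\mu$. \hfill$\Box$

\medskip
Until the end of Subsection 4.5 we work in the ideal model and omit the star. The next two lemmas hold conditionally on $\psi_A$, which is independent of the batch of $A$.

\begin{lemma}\label{le6}
For the first estimate, with probability at least $1-1/n$,
\begin{equation}\label{eqw}
\Lambda_1^{-2}\rho(i,j)\le w_{i,j}\le\Lambda_1^2\rho(i,j)+\frac{3b}{\sqrt{N_{i,j}+1}}\quad\text{for all }i,j.
\end{equation}
Furthermore $\pi_i/\Lambda_1\le\EXP\hat\pi_i\le\Lambda_1\pi_i$,
\begin{equation}\label{eqpi}
\EXP\sum_i|\hat\pi_i-\EXP\hat\pi_i|\le\sqrt{\frac DN}\quad\text{and}\quad\EXP\frac1{\sqrt{N_{i,j}+1}}\le\sqrt{\frac{\Lambda_1}{N\pi_i\pi_j}}.
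\end{equation}
\end{lemma}

\noindent\textbf{Proof.} If $N_{i,j}=0$, then $w_{i,j}=B$ and (\ref{eqw}) holds for this pair. By (A3) the two factors of $V_t$ are independent given the design, so
\[
\EXP\{V_t\,|\,U,U',Z\}=|\bar m(U,Z)-\bar m(U',Z)|^2\in[0,B].
\]
Because this is nonnegative, Lemma \ref{le5} a) shows that $\tilde\rho(i,j)=\EXP\{V_t|i_t=i,j_t=j\}$ lies between $\Lambda_1^{-2}\rho(i,j)$ and $\Lambda_1^2\rho(i,j)$.

Condition on all $(i_t,j_t)$. Since $|V_t|\le B$, Hoeffding's inequality gives
\[
|\bar V_{i,j}-\tilde\rho(i,j)|\le b/(2\sqrt{N_{i,j}})\quad\text{whenever }N_{i,j}\ge1,
\]
except with probability $2D^2e^{-(\log n)^2/8}\le1/n$. By Lemma \ref{le1} a) we then have $\tilde\rho(i,j)\le w_{i,j}\le\tilde\rho(i,j)+2b/\sqrt{N_{i,j}}$, and clipping preserves this. This proves (\ref{eqw}).

The remaining claims follow from Lemma \ref{le5} a), the Cauchy--Schwarz inequality, $\operatorname{Var}(\hat\pi_i)\le\EXP\hat\pi_i/N$, and the bound $\EXP\{1/(\zeta+1)\}\le1/\EXP\zeta$ for binomial $\zeta$. \hfill$\Box$

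\begin{lemma}\label{le7}
For the second estimate set $v(z)=\int\bar m(u,z)\psi_A(u)\,du$ and $H=\int v(z)v(z)^Tdz$. Then
\[
\EXP\|\hat H-H\|\le c\cdot(\log n)^3\sqrt{D/N}.
\]
\end{lemma}

\noindent\textbf{Proof.} By induction over the tree, the components of $\psi_A$ are orthonormal. By Lemma \ref{le5} a), $U$, $U'$ and $Z$ are independent and uniformly distributed. So without the indicator the matrix (\ref{eqS}) has expectation $H$.

By Markov's inequality the indicator vanishes with probability at most $D^2/(ND)$. For a unit vector $a$ we have $\EXP\{|a^T\psi_A(U)|^2|a^T\psi_A(U')|^2\}=1$. The Cauchy--Schwarz inequality therefore gives $\|\EXP\hat H-H\|\le\kappa_n^2\sqrt{D/N}$.

Let $S$ be a random $D\times D$ matrix with $\|S\|\le\tau$ and $\max\{\|\EXP SS^T\|,\|\EXP S^TS\|\}\le\nu$. The average of $N$ independent copies of $S$ deviates from $\EXP S$ in expected spectral norm by at most
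\[
\sqrt{2\nu\log(2D)/N}+2\tau\log(2D)/(3N)
\]
(Tropp (2015), Corollary 6.2.1). For (\ref{eqS}) we may take $\tau=\kappa_n^2\sqrt{ND}$ and $\nu=\kappa_n^4D$. Passing to the symmetric part does not increase the norm. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

Fix $g\in\HH(1,C,\T)$ and set
\[
\omega_n=\|\bar m-g\|^2+r^{-2}+b\cdot M^{d^*}/\sqrt N.
\]
For a leaf, Lemma \ref{le3} b) gives $e_A\le c\,\omega_n$.

In the \emph{first step} we show that every inner node $A$ other than the root satisfies
\begin{equation}\label{eqrec}
\EXP\{e_A\,|\,\psi_A\}\le c\cdot(\tilde e_A+\omega_n).
\end{equation}
Let $J(i)$ be the retained unit which wins on cell $i$. The function which equals $f_{J(i)}(z)$ on cell $i$ lies in the range of $P_A$. So Jensen's inequality gives
\[
e_A\le\sum_i\pi_i\,\EXP\|\bar m(U_i,\cdot)-f_{J(i)}\|^2\le\sum_i\pi_i\,\rho(i,J(i)).
\]
Set $\zeta=B\sum_i|\hat\pi_i-\EXP\hat\pi_i|$. On the event (\ref{eqw}) it follows that
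\[
e_A\le\Lambda_1^3\Big(\sum_i\hat\pi_i\min_lw_{i,J_l}+\zeta\Big).
\]
The expectation of the sum over the pruning is $\Phi(\theta)$.

Let $\theta^*$ be the uniform distribution on the values of the map in Lemma \ref{le4}. Under $\theta^*$ a given value $j(i)$ is not drawn with probability at most $\exp(-M/(cr\log n))\le1/n$. By Lemma \ref{le1} b) and (\ref{eqw}),
\begin{align*}
\Phi(\theta)&\le\sum_i\hat\pi_i\,w_{i,j(i)}+\frac{B+1}n\\
&\le\Lambda_1^3\sum_i\pi_i\,\rho(i,j(i))+3b\Lambda_1\sum_i\frac{\pi_i}{\sqrt{N_{i,j(i)}+1}}+\zeta+\frac{B+1}n.
\end{align*}
The first sum is bounded by Lemma \ref{le4}. The map $j(\cdot)$ does not depend on the batch of $A$, and $\pi_{j(i)}\ge\pi_i$. So by (\ref{eqpi}) the second sum has expectation at most $D\sqrt{\Lambda_1/N}$, however uneven the $\pi_i$ are. Also $\EXP\zeta\le B\sqrt{D/N}$, and the complement of (\ref{eqw}) contributes at most $\kappa_n^2/n$. Since $D\le M^{d^*}$, this proves (\ref{eqrec}).

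In the \emph{second step} we pass to the root. By (\ref{eqrec}), Lemma \ref{le3} a) and induction, $\EXP\tilde e_{\{1,\dots,d\}}\le c\,\omega_n$. Hence the function which equals $\EXP\{T_{\kappa_n}Y|X\in\text{cell }i\}$ on each cell $i$ of the root has expected squared distance at most $c\,\omega_n$ from $\bar m$ in $L_2(\PROB_X)$.

Suppose cell $i$ contains $N_i$ observations. Their average response, taken as zero if $N_i=0$, estimates this conditional mean with mean squared error at most
\[
\EXP\frac{2\kappa_n^2}{N_i+1}\le\frac{2\kappa_n^2}{N\cdot\PROB_X(\text{cell }i)}.
\]
With Lemma \ref{le1} a) and $\mu\le\Lambda\PROB_X$ we obtain
\[
\EXP\|m_{n,\T}-\bar m\|^2\le c\,\omega_n+c\kappa_n^2M^{d^*}/N\le c\,\omega_n.
\]
By the choice of $r$,
\[
r^{-2}+b\cdot M^{d^*}/\sqrt N\le c(\log n)^{3d^*+3}N^{-1/(d^*+2)}\le c(\log n)^{3d^*+4}n^{-1/(d^*+2)}.
\]
Lemma \ref{le5} b) completes the proof. \hfill$\Box$

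\subsection{Proof of Theorem \ref{th2}}

Fix $g\in\LL(p,C,\T)$ and set $\omega_n=2\|\bar m-g\|^2+2C^2r^{-2p}$. For a leaf, $e_A\le\omega_n$ by definition of the class.

Let $A$ be an inner node other than the root. Then $\|\Pi_A\bar m\|^2=\tr H$ and $\|P_A\bar m\|^2=\tr(WHW^T)$, so
\[
e_A=\tilde e_A+\sum_{j>r}\lambda_j(H)+\Big(\sum_{j\le r}\lambda_j(H)-\tr(WHW^T)\Big).
\]
By the singular value decomposition, the middle term is the squared distance of $\Pi_A\bar m$ from the sums of $r$ products. The projection $\Pi_A$ maps such sums to such sums, so this term is at most $\omega_n$. Replacing $H$ by $\hat H$ changes the last term by at most $2r\|\hat H-H\|$. Lemmas \ref{le2} and \ref{le7} and $D\le cr^{d^*}$ therefore yield
\[
\EXP e_A\le\EXP\tilde e_A+\omega_n+c(\log n)^3\cdot r^{1+d^*/2}/\sqrt N.
\]

At the root, $w$ is an unbiased estimate of the coefficient vector of $\Pi_{\{1,\dots,d\}}\bar m$ with total variance at most $\kappa_n^2D/N$. Truncation does not increase the error. By Lemma \ref{le3} a) and induction,
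\[
\EXP\|m_{n,\T}-\bar m\|^2\le c\,\omega_n+c(\log n)^3\cdot r^{1+d^*/2}/\sqrt N.
\]
Both $r^{-2p}$ and $r^{1+d^*/2}/\sqrt N$ are at most
\[
cN^{-2p/(4p+d^*+2)}\le c(\log n)^{3/2}n^{-2p/(4p+d^*+2)}.
\]
Lemma \ref{le5} b) completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

We bound the maximal error from below by the average error for a random regression function. For $r\in\N$ let $[x]=(\lfloor rx^{(i)}\rfloor)_{i\le d}\in\Z_r^d$. Let $\xi_1,\dots,\xi_k$ be homomorphisms from $\Z_r^d$ onto an abelian group with $R$ elements, and write $\xi_j(x)$ for $\xi_j([x])$. With independent uniformly distributed signs $\sigma_{j,\nu}$ set
\[
\chi(x)=\prod_{j=1}^k\sigma_{j,\xi_j(x)}\quad\text{and}\quad m(x)=a\sum_{l=1}^KW_l(x)\chi_l(x).
\]
Here $\chi_1,\dots,\chi_K$ are independent copies of $\chi$, $a>0$, and the $W_l$ are deterministic functions bounded by one.

The times at which all components are refreshed cut $\{1,\dots,n\}$ into \emph{blocks}. With probability tending to one, no block is longer than $(\log n)^2$. We condition on a pattern of refreshments with this property. The design points of different blocks are then independent. With $L=\lfloor n^\delta\rfloor$ set
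\[
y=(\log n)^2(L+1)^2a^2\le n^{3\delta}a^2\quad\text{and}\quad\tau=k(L+1)^2/R\le n^{3\delta}/R.
\]
Below, $k$ is constant and $a$ and $1/R$ are of the order of negative powers of $n$. So $y,\tau\le1/2$ if $\delta$ is small.

\head{Step 1: cumulants.} We use the following result (Schramm and Wein (2022), Theorem 2.2). Let $(S_0,\dots,S_n)$ be a bounded random vector which is independent of the errors. Then every polynomial $P$ of degree at most $L$ satisfies
\[
\EXP|S_0-P(S_1+\varepsilon_1,\dots,S_n+\varepsilon_n)|^2\ge\EXP S_0^2-\sum_{\alpha\in\N_0^n,\,|\alpha|\le L}\frac{\operatorname{cum}_\alpha^2}{\alpha!},
\]
where $\operatorname{cum}_\alpha$ is the joint cumulant of $S_0$ and $\alpha_t$ copies of each $S_t$.

Cumulants are multilinear, and additive for sums of independent vectors. They vanish if their arguments split into two nonempty independent families. For arguments bounded by one, the moment formula bounds $|\operatorname{cum}_\alpha|$ by $\sum_{\mathcal P}(|\mathcal P|-1)!\le(|\alpha|+1)^{|\alpha|}$, where $\mathcal P$ runs over the partitions of the arguments.

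Given $x$ and the design, call $\alpha$ \emph{active} if the cumulant of $\chi(x)$ and $\alpha_t$ copies of each $\chi(X_t)$ is not zero. The index $\alpha=0$ is not active. Applying the above to $S_0=m(x)$ and $S_t=m(X_t)$, we see that the average $L_2$ error is at least
\begin{equation}\label{eqlow}
a^2\Big(\sum_{l=1}^K\|W_l\|^2-K^2\Delta\Big),\qquad\Delta=\sup_x\sum_{1\le|\alpha|\le L}\big((L+1)a\big)^{2|\alpha|}\,\PROB\{\alpha\text{ active}\}.
\end{equation}
In all cases below $\|W_l\|\ge c$. So the error is at least $cKa^2$ as soon as $K\Delta\to0$.

\head{Step 2: coincidence graphs.} Fix $x$ and $\alpha\ne0$. Every block which meets the support of $\alpha$ is a \emph{vertex}. Its \emph{points} are its $X_t$ with $\alpha_t>0$, and its \emph{size} is the sum of these $\alpha_t$. We add one vertex of size one with the single point $x$. In the graph $G_j$ two vertices are adjacent if they have points with the same value of $\xi_j$. Let $\rk G$ denote the number of edges in a spanning forest of $G$.

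Call $J\subseteq\{1,\dots,k\}$ \emph{free} if $(\xi_j)_{j\in J}$ maps $\Z_r^d$ onto the product group. We claim that then
\begin{equation}\label{eqforest}
\PROB\Big\{\sum_{j\in J}\rk G_j\ge e\Big\}\le\tau^e\quad(e\ge0).
\end{equation}
We may assume that $e$ is an integer. The event implies $e$ coincidences which form a forest for each $j\in J$. A coincidence is specified by an index and two points, so there are at most $(k(L+1)^2)^e$ choices.

Add to all $[X_t]$ of a block the same uniformly distributed element of $\Z_r^d$, independently for different blocks. This does not change their joint distribution, and it shifts the $\xi_j$, $j\in J$, of the different blocks by independent uniformly distributed amounts. Removing the leaves of the forests one at a time, never the vertex of $x$, shows that each choice has probability $R^{-e}$. This proves (\ref{eqforest}).

There are at most $n$ blocks, and each carries at most $(\log n)^{2\ell}$ multi-indices of size $\ell$. Hence, if $\PROB\{\alpha\text{ active}\}\le c\prod_{\text{vertices}}\phi(\text{size})$ for some function $\phi\ge0$, then
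\begin{equation}\label{eqsum}
\Delta\le c\cdot\phi(1)\cdot\exp\Big(n\sum_{\ell\ge1}y^\ell\phi(\ell)\Big).
\end{equation}

\head{Step 3: parts a) and b).} Let $k=\lfloor(d-1)/d^*\rfloor$, so that $kd^*\ge d-d^*$ and $k\ge2$. Divide the first $kd^*$ coordinates into $k$ groups of size $d^*$, and let $\xi_j$ be the projection onto group $j$. Then $R=r^{d^*}$, and $\{1,\dots,k\}$ is free. In $\T$ each group is a node whose children are leaves, and the groups and the remaining leaves are joined by a binary tree.

Let $\alpha$ be active, with $s_1$ vertices of odd size and $s_2$ vertices of even size. The union of the $G_j$ is connected, since otherwise the arguments of the cumulant split into independent families. Moreover, every component of every $G_j$ contains an even number of odd vertices. Otherwise, flipping the signs $\sigma_{j,\nu}$ used by this component would change the sign of the cumulant without changing the distribution of the signs.

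Let $G_j'$ arise from $G_j$ by identifying all odd vertices. These lie in at most $s_1/2$ components of $G_j$, so $\rk G_j\ge\rk G_j'+s_1/2$. The union of the $G_j'$ is connected and has $s_2+1$ vertices. Hence
\[
\sum_{j=1}^k\rk G_j\ge s_2+ks_1/2.
\]
By (\ref{eqforest}) we can use (\ref{eqsum}) with $\phi(\ell)=\tau^{k/2}$ for odd $\ell$ and $\phi(\ell)=\tau$ for even $\ell$. This gives
\begin{equation}\label{eqab}
\Delta\le c\,\tau^{k/2}\exp\big(2ny\tau^{k/2}+2ny^2\tau\big).
\end{equation}

For a) let $\omega:\R\to[0,1]$ be smooth, $1$-periodic, zero near the integers and not identically zero. With a small constant $c_3>0$ set
\[
K=r,\quad a=c_3r^{-p-1/2},\quad W_l(x)=\cos(\pi lx^{(d)})\prod_{i\le kd^*}\omega(rx^{(i)}).
\]
Then $|m|\le1$. The functions $W_l\chi_l$ are smooth and orthogonal, and so are their partial derivatives of any fixed order in one variable. Hence $\|m\|\le c_3r^{-p}$ and $\|\partial_i^{q+1}m\|\le c\cdot c_3r^{q+1-p}$ for all $i$.

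We check the definition of $\LL(p,1,\T)$ with $r'$ in place of $r$. For $r'\le r$ the zero function approximates $m$ well enough. For $r'>r$, piecewise polynomials on $r'$ intervals achieve the error $c\cdot c_3(r/r')^{q+1}r^{-p}\le(r')^{-p}$, and at every inner node other than the root $m$ is itself a sum of $r$ products. So $m\in\LL(p,1,\T)$ for all choices of the signs.

Choose $r=\lceil n^{(1+\epsilon)/(4p+d^*+2)}\rceil$. Then $na^4/R\le n^{-\epsilon}$, and $na^2R^{-k/2}\le n^{-\epsilon}$ because $kd^*\ge4p+2d^*+2$. For small $\delta$, (\ref{eqab}) gives $K\Delta\le cr\tau\to0$. So the error is at least $cr^{-2p}$, which proves a).

For b) we use the associative operation
\[
s\star t=\operatorname{sign}(st)\cdot\min\{|s|,|t|\},
\]
which has Lipschitz constant one with respect to the maximum norm. The node of group $j$ computes the $1$-Lipschitz function $\sigma_{j,\xi_j(x)}\cdot\min_{i\in\text{group }j}\operatorname{dist}(x^{(i)},\Z/r)$. The other nodes combine these by $\star$ and ignore the remaining coordinates. This gives
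\[
m(x)=\chi(x)\cdot\min_{i\le kd^*}\operatorname{dist}(x^{(i)},\Z/r)\in\HH(1,1,\T),
\]
which has the required form with $K=1$ and $a=1/r$. Choose $r=\lceil n^{(1+\epsilon)/(d^*+4)}\rceil$. Since $kd^*\ge2d^*+4$, both $na^4/R$ and $na^2R^{-k/2}$ are at most $n^{-\epsilon}$. So $\Delta\to0$ for small $\delta$, and the error is at least $cr^{-2}$.

\head{Step 4: part c).} Let $k=d$, $R=r$ and $K=1$, and let $\xi_j$ be the $j$-th coordinate. For $\lambda=1$ every vertex has a single point. If a vertex is isolated in some $G_j$, then the value of $\chi$ at its point is independent of all other arguments, and $\alpha$ is not active. So an active $\alpha$ with $s$ vertices has $\sum_j\rk G_j\ge ds/2$. By (\ref{eqforest}) and (\ref{eqsum}),
\[
\Delta\le c\,\tau^{d/2}\exp(2ny\tau^{d/2}).
\]
For $a\le r^{-p}$ of order $r^{-p}$ and $r=\lceil n^{(1+\epsilon)/(2p+d/2)}\rceil$, this tends to zero if $\delta$ is small. As in Step 3, for every tree
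\[
\chi(x)\min_{i\le d}\operatorname{dist}(x^{(i)},\Z/r)\in\HH(1,1,\T),\qquad c_3r^{-p}\chi(x)\prod_{i\le d}\omega(rx^{(i)})\in\LL(p,1,\T).
\]
The error is therefore at least $cr^{-2p}$, with $p=1$ in the first case.

\head{Step 5: part d).} Here we use the repeated variables to make any change of $[x]$ affect almost all $\xi_j$. Let $k=2d^2$, let $r=R$ be a prime between $n^{4/d}$ and $2n^{4/d}$, let $K=1$ and $a=1/r$, and set
\[
\xi_j(x)=\sum_{i=1}^dj^{i-1}\lfloor rx^{(i)}\rfloor\bmod r.
\]
This is a Reed--Solomon code. By the Vandermonde determinant every set of $d$ indices is free, and two different values of $[x]$ agree in fewer than $d$ of the $\xi_j$.

Let $\alpha$ be active and call a vertex \emph{small} if its size is at most $d$. Fix a point $x'$ of a small vertex. For all but at most $d^2$ indices $j$, the value $\xi_j(x')$ differs from $\xi_j(x'')$ for all points $x''$ of this vertex with $[x'']\ne[x']$. For such $j$ the vertex is not isolated in $G_j$. Otherwise $\sigma_{j,\xi_j(x')}$ would occur only in those arguments of this vertex which equal $\chi(x')$, and these would be independent of the remaining arguments.

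So each of the $s$ small vertices is non-isolated in at least half of the graphs. By averaging, some set $J$ of $d$ indices satisfies $\sum_{j\in J}\rk G_j\ge ds/4$. We take a union bound over $J$ in (\ref{eqforest}), and use (\ref{eqsum}) with $\phi(\ell)=\tau^{d/4}$ for $\ell\le d$ and $\phi(\ell)=1$ otherwise. For small $\delta$ this yields
\[
\Delta\le c\,\tau^{d/4}\exp\big(2ny\tau^{d/4}+2ny^{d+1}\big)\to0.
\]

It remains to construct $m$. Let $c_4=1/(4dk^{d-1})$, $t_j(x)=\sum_ij^{i-1}x^{(i)}$ and
\[
h_0(x)=\min_{i\le d}\max\big\{0,\ c_4/r-\operatorname{dist}\big(x^{(i)},(\Z+\tfrac12)/r\big)\big\}\le\frac1{4r}.
\]
If $h_0(x)>0$, then $r\cdot t_j(x)-\frac12\sum_ij^{i-1}$ is within $1/4$ of an integer which is congruent to $\xi_j(x)$ modulo $r$. So there are $1$-Lipschitz functions $h_j:\R\to\R$ with $h_j(t_j(x))=\sigma_{j,\xi_j(x)}/(4r)$ for all such $x$. Set
\[
m=c_4\cdot\big(h_0\star h_1(t_1)\star\dots\star h_k(t_k)\big)=c_4\cdot h_0\cdot\chi.
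\]
After multiplying all intermediate values by $c_4$, this is a composition of functions $[-1,1]^2\to[-1,1]$ with Lipschitz constant $2$ whose number depends only on $d$. The norm of $W_1=r\cdot c_4h_0$ is positive and does not depend on $r$. By (\ref{eqlow}) the error is at least $cr^{-2}\ge cn^{-8/d}$. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{} Bachmayr, M., Nouy, A. and Schneider, R. (2021). Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. arXiv:2112.01474.

\bibitem{} Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT 2016}.

\bibitem{} Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Ann. Statist.} 47, 2261--2285.

\bibitem{} Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2, 183--202.

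\bibitem{} Bshouty, N., Mossel, E., O'Donnell, R. and Servedio, R. (2005). Learning DNF from random walks. \emph{J. Comput. System Sci.} 71, 250--265.

\bibitem{} Cohen, N., Sharir, O. and Shashua, A. (2016). On the expressive power of deep learning: a tensor analysis. \emph{COLT 2016}.

\bibitem{} Cornacchia, E., Mikulincer, D. and Mossel, E. (2026). The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237.

\bibitem{} Gaitonde, J., Moitra, A. and Mossel, E. (2025). Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. \emph{STOC 2025}.

\bibitem{} Grasedyck, L. (2010). Hierarchical singular value decomposition of tensors. \emph{SIAM J. Matrix Anal. Appl.} 31, 2029--2054.

\bibitem{} Haberstich, C., Nouy, A. and Perrin, G. (2021). Active learning of tree tensor networks using optimal least-squares. arXiv:2104.13436.

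\bibitem{} Kohler, M. (2026). On the rate of convergence of an over-parametrized deep neural network regression estimate learned by gradient descent. Preprint version arXiv:2504.03405.

\bibitem{} Kohler, M. and Krzy\.zak, A. (2017). Nonparametric regression based on hierarchical interaction models. \emph{IEEE Trans. Inform. Theory} 63, 1620--1630.

\bibitem{} Kohler, M., Krzy\.zak, A. and Molinero R\"omer, V. (2026). Estimation of a regression function from dependent data by over-parametrized deep neural networks learned by gradient descent. arXiv:2608.25718.

\bibitem{} Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49, 2231--2249.

\bibitem{} Lashkari, D. and Golland, P. (2007). Convex clustering with exemplar-based models. \emph{NIPS 2007}.

\bibitem{} Luo, H., Ma, A., Stephan, L. and Zhu, Y. (2026). Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.

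\bibitem{} Ma, M. and Safikhani, A. (2022). Theoretical analysis of deep neural networks for temporally dependent observations. \emph{NeurIPS 2022}.

\bibitem{} Mhaskar, H. and Poggio, T. (2016). Deep vs.\ shallow networks: an approximation theory perspective. \emph{Anal. Appl.} 14, 829--848.

\bibitem{} Ren, Y., Wang, Z. and Lee, J. D. (2026). Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.

\bibitem{} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

\bibitem{} Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50, 1833--1858.

\bibitem{} Sobol', I. M. (1993). Sensitivity estimates for nonlinear mathematical models. \emph{Math. Model. Comput. Exp.} 1, 407--414.

\bibitem{} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

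\bibitem{} Tabanelli, H., Dandi, Y., Pesce, L. and Krzakala, F. (2026). Deep learning of compositional targets with hierarchical spectral methods. arXiv:2602.10867.

\bibitem{} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

\end{thebibliography}

\end{document}
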